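# Unbiased Sliding-Window Sketching for Arbitrary Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Unbiased Cleaning sketch of Wu et al. estimates flow sizes in a sliding window without bias, provided that traffic is evenly spread near the edge of the window. Its variance analysis further assumes constant flow rates. We remove both assumptions. We propose the **Witness sketch**, which is exactly unbiased on every stream fixed in advance. Suppose keys and arrival times lie in $\{1,\dots,n\}$, and let $f$ be the vector of flow sizes in the window. For any $p\in[1,2]$, the sketch attains variance $\varepsilon^2\|f\|_p^2$ with $O(\varepsilon^{-p}\log^2 n+\log^5 n)$ bits in the worst case, hash seeds included. When $\log^3 n\le\varepsilon^{-p}\le n^{1/9}$, this memory is optimal up to a constant factor, even among biased sketches, for time-based windows and, if $p=2$, for count-based windows. The key techniques are *Witness Sampling*, which gives every packet an expected weight of exactly one, and *Piece Packing*, which removes the logarithmic memory overhead of the sampler.

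**Index Terms**—Network Measurement, Sketches, Sliding Windows, Unbiased Estimation, Space Complexity.

## 1 Introduction

### 1.1 Background and Motivation

A traffic monitor is often asked how many packets a flow has sent recently, and it must answer with far less memory than the packets occupy. Unbiased answers are especially useful because their errors average out across independent monitors instead of accumulating. For a fixed window, the Count sketch [2] is unbiased and has variance at most $\|f\|_2^2/M$ with $M$ counters.

Wu et al. [1] brought this kind of guarantee to sliding windows. A matrix of their Unbiased Cleaning (UC) sketch has $b$ estimators with $d+1$ counters each, and every counter covers one time segment. Their main results (Theorems 1–3 of [1]) give unbiasedness when traffic is even near the window edge, and a variance formula when all rates are constant. With their Column Randomizing option, that variance has order

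$$\frac{1}{bd}\sum_{j\ne i}f_j^2+\frac{f_i^2}{d^2}. \tag{1}$$

These assumptions matter. Let a single flow send one short burst, just inside the window. The basic UC sketch has already cleaned the burst with probability about $1/2$, so its expected answer is about half the truth.

Removing the assumptions is difficult for two reasons. First, a counter does not record where in its segment the packets arrived, while uniform packet sampling records this but has far larger variance. Second, every decision about what to forget depends on the data, and it creates bias if it is correlated with the estimation error.

### 1.2 Proposed Solution

We propose the Witness sketch, which has integer parameters $M,d\le n$. For a count vector $x$ and $\tau>0$, define

$$\Phi_\tau(x)=\sum_j\min\Big\{\frac{x_j^2}{\tau^2},\ \frac{x_j}{\tau},\ d\Big\}.$$

Our main result (Theorems 1–3) is the following. The sketch uses $O(M\log^2n+\log^5n)$ bits, and for every stream fixed in advance, every window and every flow $i$,

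$$E(\hat f_i)=f_i,\qquad \mathrm{Var}(\hat f_i)=O\Big(\tau^2+\frac{f_i^2}{d^2}\Big)\quad\text{whenever }\Phi_\tau(f)\le M. \tag{2}$$

This has three consequences.

- With $M=2bd$, we obtain the order (1) on arbitrary traffic, and the $b$ largest flows drop out of the sum.
- With $d=M$, the variance is $O(\|f\|_p^2/M^{2/p})$ for all $p\in[1,2]$ simultaneously.
- Variance $\varepsilon^2\|f\|_p^2$ costs $\Theta(\varepsilon^{-p}\log^2n)$ bits when $\log^3n\le\varepsilon^{-p}\le n^{1/9}$. The lower bound is for time-based windows, and also for count-based windows if $p=2$. In this range, exact unbiasedness costs at most a constant factor in memory.

For $M\ge\log^3 n$, we use $O(\log n)$ times the memory of a UC matrix with $M$ counters. The lower bound shows that this factor is needed on arbitrary traffic in the range above.

The design has three steps. *Witness Sampling* retains a few timestamped packets, chosen at a rate roughly proportional to the size of their flow. Its weights are exactly unbiased even if its internal sketches fail. It needs $O(\log^3 n)$ words of working memory per retained packet, and *Piece Packing* removes this overhead. Finally, one shared Count sketch separates heavy flows from light flows at all error scales, and each scale stores only three bits per shared counter.

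Section 2 reviews related work, Section 3 describes the sketch, and Section 4 contains the proofs.

## 2 Related Work

### 2.1 Preliminaries

**Data Stream:** Each packet has a key in $[n]=\{1,\dots,n\}$ and an arrival time in $[n]$. Arrival times are strictly increasing, and the stream does not depend on the randomness of the sketch. We take $n$ sufficiently large and write $L=\lceil\log_2n\rceil$.

**Sliding-window Model:** A query $(i,a)$ may be asked at any moment. Its window consists of the received packets with time greater than $a$, and $f_j$ counts those with key $j$. Count-based windows are the case in which the $u$-th packet has time $u$. For an unbounded stream and windows of length at most $W\le n/2$, start a new copy of the sketch every $W$ time units and discard it after $2W$.

**Memory:** A word has $O(\log n)$ bits. An algorithm may draw uniform integers from any range, but it pays for all randomness that it keeps.

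**Count Sketch [2]:** A *row* of width $w$ has a hash function $h$ with collision probability at most $1/w$ and, independently, pairwise independent uniform signs $s$. Both take $O(1)$ words. On a count vector $x$, it holds the counters $c_q=\sum_{h(j)=q}s(j)x_j$. The *noise* of key $i$ is $\nu_i=s(i)c_{h(i)}-x_i$, and

$$E(\nu_i)=0,\qquad E(\nu_i^2)\le\frac{\|x\|_2^2}{w},\qquad E\|c\|_2^2=\|x\|_2^2 .$$

A union bound over flows with $x_j>\eta$, together with Chebyshev's inequality for the others, gives $\Pr\{|\nu_i|>\eta\}\le w^{-1}\sum_j\min\{1,x_j^2/\eta^2\}$. A Chernoff bound then gives the following.

**Fact 1.** *Take a suitable odd number $O(L)$ of independent rows of width $w\ge8\sum_j\min\{1,x_j^2/\eta^2\}$. Except with probability $n^{-20}$, more than half of them have $|\nu_i|\le\eta$. In that case the median estimate of $x_i$ has error at most $\eta$.*

We also use the second-moment sketch of Alon, Matias and Szegedy [3], which we call a *meter*.

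**Fact 2.** *A meter uses $O(L)$ words. On a fixed stream, except with probability $n^{-20}$, its reading lies in $[\|x\|_2^2/2,\,2\|x\|_2^2]$ after every packet. On empty input it reads $0$.*

### 2.2 Sketch-based Algorithms

The ECM sketch [4], built on exponential histograms [5], and the algorithm of Lee and Ting [6] bound the error by a fraction of $\|f\|_1$. Braverman, Gelles and Ostrovsky [7] and Braverman et al. [8] studied the stronger $\ell_2$ guarantee. The best published heavy-hitter bound that we know is due to Feng, Swartworth and Woodruff [9]. They use $O(\varepsilon^{-p}\log^2n\,(\log\frac1\varepsilon+\log\log n))$ bits and succeed on one window with probability $2/3$. The known lower bound is $\Omega(\varepsilon^{-p}\log^2n)$ [8].

None of these algorithms guarantees unbiasedness. Our memory is smaller than that of [9] when $\varepsilon^{-p}\ge\log^3n$, and larger for constant $\varepsilon$. For fixed windows, Larsen, Pagh and Tětek [10] obtained simultaneous $\ell_1$ and $\ell_2$ variance bounds.

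### 2.3 Sampling-based Algorithms

A uniform sample of $M$ window packets [11] is unbiased, with variance about $f_i\|f\|_1/M$. Persistent sketches [12] obtain unbiased past counter values by sampling counter updates. For a flow of size $\varepsilon\sqrt N$ among $N$ single-packet flows, both need on the order of $\sqrt N/\varepsilon$ records to reach variance $\varepsilon^2\|f\|_2^2$.

Our construction borrows several ideas:

- nested subsampling of keys [13], and sampling by squared size [14], [15];
- inverse-probability weights [16];
- compactly encoded random rounding [17], which is also used for sliding windows in [9];
- hierarchical subdivision near the window boundary [18];
- storing differences between sketches in place of full copies [8];
- separate treatment of heavy flows [19], counted in blocks [6].

Our contribution is to obtain exact unbiasedness together with the variance (2) without losing a logarithmic factor in the leading memory term.

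**TABLE 1: Main Notations**

| Notation | Meaning |
|---|---|
| $M,\ d$ | memory parameter and per-flow block parameter |
| $\lambda$ | a scale, in $\{1,2,4,\dots,2^L\}$ |
| $f$ | flow sizes in the window |
| $x$ | flow sizes in an epoch, or in the input of a summary |
| $y$ | counts of light packets in an epoch |
| $P_r(m,\sigma)$ | summary with $r$ rounds of packing, size $m$ and target error $\sigma$ |

## 3 The Witness Sketch

We first give the overall structure and then build the summaries that it uses. We round $M$ up to a multiple of $L^3$. This only relaxes the hypothesis in (2), and it adds $O(\log^5n)$ bits.

### 3.1 Data Structure

The sketch has one *gate* and $L+1$ *scales*. The gate is a Count sketch with the number of rows from Fact 1 and width $1064M$. It receives every packet and is never cleared.

Each scale $\lambda$ divides the stream into *epochs*, and keeps the open epoch and the last closed one. Within an epoch, every packet is classified as heavy or light. A new epoch starts with four parts, using fresh randomness:

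1. A *snapshot*, which stores $\lfloor c/\lambda\rfloor\bmod 8$ for each gate counter $c$.
2. An empty *table* for heavy packets.
3. A meter for light packets.
4. A *summary* $P_3(M,13\lambda)$ for light packets.

A summary reads a stream and can be *sealed* at any moment. Once sealed, it answers queries $(i,a)$ about the packets it has read.

### 3.2 Operations

**Insertion:** For a packet with key $i$, update the gate and then process each scale $\lambda$. A gate row *fires* if, for the counter $c$ of key $i$, the difference between $\lfloor c/\lambda\rfloor$ and its snapshot is $3$, $4$ or $5$ modulo $8$. If more than half of the rows fire, flow $i$ becomes *heavy* for the rest of the epoch, beginning with this packet. There are two exceptions. At scale $1$, every flow is heavy from its first packet. At scale $2^L$, no flow becomes heavy.

A light packet goes to the meter and the summary. The heavy packets of a flow are grouped into consecutive *blocks* of $\lambda$ packets, the last of which may be incomplete. A block stores its size, its last arrival time, and the time of one uniformly sampled member.

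**Cleaning:** The table keeps the newest $d+1$ blocks of each heavy flow, and the last arrival time among that flow's deleted blocks. After a packet is processed, the epoch closes if its meter reads at least $64M\lambda^2$ or its table holds $4M$ blocks. We then seal its summary and keep it with the table. The previous closed epoch is deleted, and we remember only its last arrival time. The epoch of scale $2^L$ never closes.

**Query:** A scale is *usable* for $(i,a)$ if the window contains no packet of a deleted epoch and no packet of a deleted block of flow $i$. The stored times decide this, and scale $2^L$ is always usable. Take the smallest usable scale and seal a copy of its open summary. The estimate $\hat f_i$ is the sum of

- the answers of its at most two summaries, and
- the sizes of its retained blocks of flow $i$ whose sampled time exceeds $a$.

### 3.3 Basic Summary: Witness Sampling

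We define $P_0(m,\sigma)$ for an integer $m\ge1$ and $1\le\sigma=O(n)$. Put

$$\theta_\ell=\frac{\sigma}{\sqrt{2^\ell L}},$$

and let $J$ be the least $\ell\ge0$ with $\theta_\ell\le1$. Then $2^J\le2\sigma^2$ and $J=O(L)$.

**Levels:** Draw a $20L$-wise independent function $g:[n]\to\{0,1\}^J$ with uniform values, and an independent uniform string $\beta\in\{0,1\}^J$. For $0\le\ell\le J$, let $A_\ell$ be the set of keys $i$ such that $g(i)$ and $\beta$ agree in their first $\ell$ bits. Level $\ell$ runs an independent Count sketch on the packets with keys in $A_\ell$. It has the number of rows from Fact 1 and width $576mL$.

**Weighting:** When packet $u$ with key $i$ arrives, update these sketches. Scan $\ell=0,1,\dots$ as long as $i\in A_\ell$. Stop at the first level where the median estimate for $i$ is at least $\theta_\ell$, or where $\ell=J$, and set $w_u=2^\ell$. If the scan reaches a level with $i\notin A_\ell$ before stopping, set $w_u=0$.

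**Cells:** There are $72(J+1)mL$ cells. A packet of positive weight joins the cell labelled with its key, opening one if necessary. If it has no cell and none is free, it joins the first cell. Cell $c$ keeps its total weight $W_c$ and the key and time of one *witness*. Reservoir sampling makes member $u$ the witness with probability $w_u/W_c$.

**Sealing:** For each occupied cell, take the median estimate of its label at the deepest level containing that label. Let $z_c$ be the maximum of this estimate and $1$, and put

$$Z=\sum_cW_cz_c,\qquad q_c=\frac{W_cz_c}{Z}.$$

Draw $m$ cells independently from the distribution $q$. For each draw, store the witness with weight $W_c/(mq_c)=Z/(mz_c)$. Discard everything else. If no cell is occupied, store nothing.

**Query:** Return the total weight of the stored witnesses with key $i$ and time greater than $a$.

### 3.4 Optimized Summary: Piece Packing

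For $r\in\{1,2,3\}$ and $m$ a multiple of $L^r$, we define $P_r(m,\sigma)$. Put $\mu=m\sigma^2/L\ge1$.

**Pieces:** The input is divided into *pieces*. Each piece has a fresh meter, a fresh inner summary $P_{r-1}(m/L,3\sigma)$, and a fresh Count sketch row of width $m$. A piece ends with the packet that brings its meter to at least $\mu$, except that piece number $2L+1$ ignores this rule. Sealing ends the current piece, and an empty piece is dropped.

**Packing:** When a piece ends, seal its inner summary, record its first and last times, and discard its meter. For its counter vector $c$, put $\Delta=\max\{1,\lceil\|c\|_1/m\rceil\}$. Round each $c_q/\Delta$ at random to a neighbouring integer so that its expectation is preserved. Store $\Delta$, the hash seeds, and these integers in signed unary.

**Query:** A piece entirely inside the window contributes $s(i)\Delta$ times its rounded integer at position $h(i)$. At most one piece has packets on both sides of $a$, and it contributes the answer of its inner summary. Return the sum.

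## 4 Mathematical Analysis

### 4.1 Proof Sketch

**Unbiasedness:** We call the gate hashes and the epoch meters the *control randomness*. It determines the epochs, the heavy packets, the blocks and the chosen scale. The summaries and block samples use independent randomness, so we can prove unbiasedness for each outcome of the control randomness (Section 4.2).

**Variance:** With high probability, each summary receives an input on which it is accurate, and the chosen scale is small. All estimates are polynomially bounded, so rare failures contribute little (Section 4.3).

**Memory:** Three rounds of packing leave the sampler with parameter $M/L^3$, which cancels its overhead (Section 4.4).

Sections 4.5–4.7 give an error bound, the lower bound and the Zipfian case. Throughout, $O(\cdot)$ hides absolute constants unless stated otherwise.

### 4.2 Proof of Unbiasedness

**Lemma 1.** *On every fixed input, each summary $P_r$ with $r\le3$ answers every query without bias, and its answers are $O(n^4)$ in absolute value.*

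*Proof.* First let $r=0$, and consider a packet $u$ with key $i$. Fix $g$ and the Count sketch hashes, leaving $\beta$ random. Let $B_\ell$ be the set of keys whose $g$-value agrees with $g(i)$ in the first $\ell$ bits. Let $\ell^*$ be the level at which the scan for $u$ would stop if each level $\ell$ had been fed the keys of $B_\ell$. Such a level exists because level $J$ always stops the scan, and it does not depend on $\beta$.

Whenever $i\in A_\ell$, we have $A_\ell=B_\ell$. The real scan therefore agrees with this hypothetical scan for as long as it continues, and

$$w_u=2^{\ell^*}\,\mathbf 1\{i\in A_{\ell^*}\}.$$

The event on the right has probability exactly $2^{-\ell^*}$ over $\beta$. Hence $E(w_u)=1$.

Now fix $\beta$ too. This determines the weights, the cells and $q$. If $u$ belongs to cell $c$, its expected total stored weight is

$$\frac{w_u}{W_c}\cdot mq_c\cdot\frac{W_c}{mq_c}=w_u .$$

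This holds whether or not the cells overflow. Summing over the queried packets proves unbiasedness. Since $1\le z_c\le n$, every answer is at most $Z\le n^22^J=O(n^4)$.

For $r\ge1$, condition on the meters, which determine the pieces. The rounded rows are unbiased, and so is the inner summary by induction. Each rounded row contributes at most twice the length of its piece in absolute value, so the rows add at most $2n$ to the bound. □

**Theorem 1.** *For every stream and query, $E(\hat f_i)=f_i$. This remains true conditionally on the control randomness, and $|\hat f_i|=O(n^4)$ always.*

*Proof.* Fix the control randomness. The chosen scale is usable, so each window packet of flow $i$ lies either in the input of a retained summary or in a retained block, and not in both. These inputs and blocks are now fixed. Lemma 1 applies to the summaries. A block of size $k$ with $k'$ packets in the window has expected contribution $k\cdot k'/k=k'$. The blocks contribute at most $n$ in total. □

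### 4.3 Variance

Call an input with count vector $x$ *$(m,\sigma)$-bounded* if $\|x\|_2^2\le m\sigma^2$ and $\|x\|_\infty\le\sigma$.

**Lemma 2.** *On an $(m,\sigma)$-bounded input, every answer of $P_0(m,\sigma)$ has variance $O(\sigma^2)$.*

*Proof.* **Step 1: the levels are accurate.** Let

$$Q_\ell=\sum_{j\in A_\ell}\min\{1,\,16x_j^2/\theta_\ell^2\}.$$

Then $E(Q_\ell)\le2^{-\ell}\cdot16m\sigma^2/\theta_\ell^2=16mL$. Viewed as a sum over all keys, $Q_\ell$ has $20L$-wise independent terms in $[0,1]$. For $k\le20L$ this gives

$$E(Q_\ell^k)\le(16mL+k-1)\,E(Q_\ell^{k-1}).$$

Indeed, in the expansion of the power, the last index either repeats one of the first $k-1$ indices or gives an independent factor. Thus $E(Q_\ell^{20L})\le(36mL)^{20L}$, and Markov's inequality gives $\Pr\{Q_\ell>72mL\}\le n^{-20}$.

Every prefix of the input has a count vector at most $x$. We apply Fact 1 with $\eta=\theta_\ell/4$, and take a union bound over levels, keys and prefixes. With probability at least $1-n^{-10}$, the following event $G$ holds: $Q_\ell\le72mL$ for every $\ell$, and every level-$\ell$ estimate of a key in $A_\ell$ has error at most $\theta_\ell/4$ at all times.

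**Step 2: the cells on $G$.** Suppose the $k$-th packet of flow $j$ receives weight $2^\ell$. Then

$$x_j\ge k\ge\tfrac34\theta_\ell,\qquad\text{and}\qquad k<\tfrac54\theta_{\ell-1}<2\theta_\ell\ \text{ if }\ell\ge1. \tag{3}$$

The lower bound holds because the test succeeded at level $\ell$, or because $\ell=J$ and $\theta_J\le1$. The upper bound holds because the test failed at level $\ell-1$.

By (3), flow $j$ contributes $1$ to $Q_\ell$. So at most $72(J+1)mL$ flows need cells, no overflow occurs, and we may index cells by flows. The deepest level containing $j$ has error at most $\theta_\ell/4\le x_j/3$. Hence

$$\tfrac23x_j\le z_j\le\tfrac43x_j. \tag{4}$$

Also by (3), $W_j\le V_j$, where

$$V_j=x_j+\sum_{1\le\ell\le J:\ \theta_\ell\le2x_j}2^{\ell+1}\theta_\ell\,\mathbf 1\{j\in A_\ell\}.$$

**Step 3: moments of $V_j$.** These variables are defined whether or not $G$ holds, and they are pairwise independent. The $\theta_\ell$ decrease by a factor $\sqrt2$ per level, so

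$$E(V_j)\le x_j+\frac{4x_j}{1-2^{-1/2}}\le15x_j .$$

Let $D$ be the deepest level containing $j$. Since $2^{\ell+1}\theta_\ell=2\theta_02^{\ell/2}$, we have $V_j\le x_j+7\theta_02^{D/2}$. Moreover $E(2^D)\le\sum_\ell2^\ell\Pr\{j\in A_\ell\}=J+1$. Therefore

$$E(V_j^2)\le2x_j^2+98\,\frac{\sigma^2}{L}(J+1)=O(\sigma^2).$$

**Step 4: the final draws.** Let $X$ be the answer for flow $i$. If $x_i=0$, then $X=0$, so assume $x_i>0$. Condition on all hashes and on $\beta$, for an outcome in $G$. If $i$ has no cell, then $X=0$. Otherwise $0\le X\le NW_i/(mq_i)$, where $N$ is binomial with parameters $m$ and $q_i$. By (4), the conditional second moment of $X$ is at most

$$W_i^2+\frac{W_iZ}{mz_i}\ \le\ V_i^2+\frac{2V_i}{mx_i}\sum_jV_jx_j .$$

The right side is nonnegative, so we may take its expectation over all outcomes. By Step 3,

$$E(X^2\mathbf 1_G)\le3E(V_i^2)+\frac{450}{m}\sum_{j\ne i}x_j^2=O(\sigma^2).$$

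By Lemma 1, the complement of $G$ contributes only $O(n^8n^{-10})$ to $E(X^2)$. □

**Lemma 3.** *For $r\le3$, on an $(m,\sigma)$-bounded input, every answer of $P_r(m,\sigma)$ has variance $O(\sigma^2)$.*

*Proof.* We use induction on $r$, starting from Lemma 2. Each meter is independent of the stream that remains when its piece begins. So all meters are accurate with probability at least $1-n^{-10}$. Condition on such an outcome.

Let $x^{(k)}$ be the count vector of piece $k$. These vectors are nonnegative, so

$$\sum_k\|x^{(k)}\|_2^2\le\|x\|_2^2\le L\mu .$$

A piece ended by its meter has $\|x^{(k)}\|_2^2\ge\mu/2$. Hence piece $2L+1$ receives no packet. Before the last packet of any piece, its meter read less than $\mu$. Thus

$$\|x^{(k)}\|_2^2\le(\sqrt{2\mu}+1)^2\le6\mu\le(m/L)(3\sigma)^2 .$$

Every piece is therefore $(m/L,3\sigma)$-bounded, and the one inner summary used by the query has variance $O(\sigma^2)$.

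Next consider a rounded row. If $\Delta=1$, rounding is exact. Otherwise $\Delta\le2\|c\|_1/m$, and rounding adds variance at most $\Delta^2/4\le\|c\|_2^2/m$. As $E\|c\|_2^2=\|x^{(k)}\|_2^2$, the row has total variance at most $2\|x^{(k)}\|_2^2/m$. The pieces are conditionally independent, so all rows together contribute at most $2\sigma^2$.

The conditional mean is correct for every outcome of the meters. The variance is thus the expected conditional variance, to which inaccurate meters contribute $O(n^{-2})$. □

We now turn to the epochs. Let $\mathcal E$ be the event that both of the following hold.

1. Every epoch meter is accurate throughout its epoch.
2. For every scale $\lambda$, every key, and every run of consecutive packets whose count vector satisfies $\sum_j\min\{1,x_j^2/\lambda^2\}\le133M$, more than half of the gate rows have noise at most $\lambda$ in absolute value on that vector.

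Given the gate hashes and the earlier meters, the light packets that a new meter would receive, if its epoch stayed open, form a fixed stream. Facts 1 and 2 and a union bound therefore give $\Pr(\mathcal E)\ge1-n^{-10}$. This event depends only on the control randomness.

**Lemma 4.** *On $\mathcal E$, the following hold for every epoch of every scale $\lambda$, where $x$ counts all its packets and $y$ its light packets.*

*(a) At all times, $\|y\|_2^2\le M(13\lambda)^2$, $\|y\|_\infty\le4\lambda$, and every heavy flow has $x_j\ge\lambda$.*

*(b) If the epoch is closed, then $\Phi_\lambda(x)\ge2M$.*

*At scale $1$, both statements hold with certainty.*

*Proof.* (a) At scale $1$ we have $y=0$. At scale $2^L$ there are no heavy flows and $\|y\|_2\le n\le\lambda$. Consider any other scale.

Just before a packet arrives, the epoch is open. It then has fewer than $4M$ heavy flows and $\|y\|_2^2<128M\lambda^2$. Flows that are not heavy have $x_j=y_j$. After the arrival, we therefore have

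$$\|y\|_2\le\sqrt{128M}\,\lambda+1\le13\sqrt M\lambda,\qquad \sum_j\min\{1,x_j^2/\lambda^2\}\le4M+128M+1\le133M .$$

So in more than half of the gate rows, the counter of the arriving key $i$ has changed since the snapshot by $\pm(x_i+\nu)$, with $|\nu|\le\lambda$.

If $x_i\le\lambda$, then $\lfloor c/\lambda\rfloor$ has changed by at most $2$ in these rows, and they do not fire. If $x_i=4\lambda$, it has changed by $\pm3$, $\pm4$ or $\pm5$, and they all fire. Thus a flow becomes heavy only after its count exceeds $\lambda$, and no later than its packet number $4\lambda$.

(b) Write $\phi(z)=\min\{z^2,z,d\}$, and note that $\phi(z)\ge\min\{z^2,1\}$. If the meter closed the epoch, then $\|y\|_2^2\ge32M\lambda^2$. By (a), $y_j^2/\lambda^2\le16\,\phi(x_j/\lambda)$, so $\Phi_\lambda(x)\ge2M$.

Otherwise the table holds $4M$ blocks. A heavy flow has $x_j\ge\lambda$, so it holds at most

$$\min\{\lceil x_j/\lambda\rceil,\ d+1\}\le2\,\phi(x_j/\lambda)$$

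blocks. Again $\Phi_\lambda(x)\ge2M$. At scale $1$ only this second case can occur, and it uses no randomness. □

**Theorem 2.** *For every stream, every query $(i,a)$, and every $\tau>0$ with $\Phi_\tau(f)\le M$,*

$$\mathrm{Var}(\hat f_i)=O\big(\tau^2+f_i^2/d^2\big).$$

*Proof.* Put $\rho=\max\{\tau,f_i/d\}$. We claim that on $\mathcal E$ every scale $\lambda\ge\rho$ is usable.

If the window met a deleted epoch, it would contain the whole retained closed epoch. Lemma 4(b) would then give $2M\le\Phi_\lambda(f)\le\Phi_\tau(f)\le M$, which is impossible. If the window met a deleted block of flow $i$, it would also contain $d$ later full blocks of that flow. Then $f_i>d\lambda$, which contradicts $\lambda\ge\rho$. This proves the claim.

If $\rho\le1$, the same argument shows that scale $1$ is usable with certainty. It has no light packets and its blocks are single packets, so the answer is exact.

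If $\rho>1$, then on $\mathcal E$ the chosen scale satisfies $\lambda\le2\rho$. Fix the control randomness in $\mathcal E$. By Lemmas 4(a) and 3, each summary has variance $O(\lambda^2)$. At most one block of flow $i$ has packets on both sides of $a$. It has variance at most $\lambda^2/4$, and the other blocks contribute exactly. The conditional variance is therefore $O(\rho^2)$.

By Theorem 1, the variance of $\hat f_i$ is the expected conditional variance, and the complement of $\mathcal E$ contributes $O(n^{-2})$. □

**Corollary 1.** *If $d=M$, then $\mathrm{Var}(\hat f_i)=O(\|f\|_p^2/M^{2/p})$ for every $p\in[1,2]$.*

*Proof.* If $f\neq0$, take $\tau=\|f\|_p/M^{1/p}$. Since $\min\{z^2,z\}\le z^p$, we have $\Phi_\tau(f)\le M$. Also $f_i/M\le\tau$. If $f=0$, let $\tau\to0$. □

**Corollary 2.** *Let $M=2bd$ for an integer $b\ge1$, and let $f_{-b}$ be $f$ with its $b$ largest entries set to zero. Then*

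$$\mathrm{Var}(\hat f_i)=O\Big(\frac{\|f_{-b}\|_2^2}{bd}+\frac{f_i^2}{d^2}\Big).$$

*Proof.* For any $\tau>\|f_{-b}\|_2/\sqrt{bd}$, the $b$ largest flows contribute at most $bd$ to $\Phi_\tau(f)$, and so do the remaining flows. Let $\tau$ decrease to this value. □

Since $\|f_{-b}\|_2^2\le\sum_{j\ne i}f_j^2$, Corollary 2 implies the order (1). Under constant rates, the Linear Scaling option of [1] also removes the term $f_i^2/d^2$. On arbitrary traffic this term cannot be dropped. With a single flow the variance would be zero, and exact counting over a time-based window of length $W$ needs $\Omega(W)$ bits [5].

### 4.4 Memory

**Theorem 3.** *The Witness sketch uses $O(M\log^2n+\log^5n)$ bits on every execution, including hash seeds.*

*Proof.* All stored numbers are integers of polynomial size, or ratios of such integers. The summary $P_0(m,\sigma)$ has $O(L)$ levels, each with $O(L)$ rows of width $O(mL)$. With its cells and seeds, it works in $O(mL^3)$ words. Once sealed it takes $O(m)$ words.

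In $P_r(m,\sigma)$, the rounded integers of one piece have total absolute value at most $\|c\|_1/\Delta+m\le2m$. Their unary encoding takes $O(m)$ bits, which is $O(m/L)$ words. By induction, the sealed inner summary also takes $O(m/L)$ words. The at most $2L+1$ finished pieces therefore take $O(m)$ words.

Only one piece is open at a time. So the working memory of $P_r(m,\sigma)$ is $O(m)$ words plus that of $P_{r-1}(m/L,3\sigma)$. It follows that $P_3(M,13\lambda)$ works in

$$O(M)+O\big((M/L^3)\,L^3\big)=O(M)$$

words. A snapshot takes $O(ML)$ bits, a table takes $O(M)$ words, and a meter takes $O(L)$ words. Each scale thus takes $O(M)$ words, and the gate takes $O(ML)$ words. The total is $O(ML^2)$ bits. The initial rounding of $M$ accounts for the additive term. □

Taking $d=M=\Theta(\varepsilon^{-p})$ gives variance at most $\varepsilon^2\|f\|_p^2$ with $O(\varepsilon^{-p}\log^2n+\log^5n)$ bits. If this value of $M$ exceeds $n$, we store the whole stream instead.

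### 4.5 Error Bound

Theorems 1 and 2 give an error bound for $\hat f_i$ through Chebyshev's inequality. As a by-product, the same memory supports a biased estimate with a uniform guarantee. Let $\check f_i$ be the estimate with the summary terms omitted.

**Theorem 4.** *With probability at least $1-n^{-10}$, the bound $|\check f_i-f_i|\le18\max\{\tau,f_i/d\}$ holds simultaneously for all queries at all times and all $\tau>0$ with $\Phi_\tau(f)\le M$.*

*Proof.* Work on $\mathcal E$, with $\rho$ as in the proof of Theorem 2. If $\rho\le1$, the answer is exact. Otherwise the chosen scale satisfies $\lambda\le2\rho$. By Lemma 4(a), at most $8\lambda$ light packets of flow $i$ are omitted. The one block that crosses $a$ errs by at most $\lambda$. □

### 4.6 Lower Bound

The known lower bound [8] is stated for heavy hitters. We need a version for a single size query, and we obtain it by adapting the burst-location construction of [9].

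**Theorem 5.** *Let $p\in[1,2]$, let $W=\lfloor n/3\rfloor$, and suppose $\varepsilon\le1/12$ and $\varepsilon^{-p}\le W^{1/8}$. Consider a sketch for time-based windows of length $W$ that answers each query with error at most $\varepsilon\|f\|_p+f_i/4$ with probability at least $3/4$. It must use $\Omega(\varepsilon^{-p}\log^2n)$ bits. For $p=2$, the same holds for count-based windows.*

*Proof.* Put $k=\lfloor(12\varepsilon)^{-p}\rfloor$, $R=\lfloor\frac18\log_2W\rfloor$ and $B_r=2^r\lceil\sqrt W\rceil$. Create groups $r=R,R-1,\dots,1$ in this time order, each with $k$ flows.

A flow in group $r$ owns a separate time interval made of $2^R$ slots of length $B_r$. It fills one slot with $B_r$ packets. The slot numbers $z\in\{0,\dots,2^R-1\}$ are independent and uniform across flows. The intervals have total length at most $4W^{7/8}\le W$. In the count-based case, fill every empty time unit with a new key.

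Let $S$ be the memory at time $W$. From $S$ we can continue the stream, with no packets or with new keys, until the window begins at any chosen slot $v$ of any chosen flow $i$. If this flow is in group $r$, the window contains only groups $r,\dots,1$ and at most $W\le B_r^2$ filler packets. In both cases of the theorem,

$$\|f\|_p^p\le3kB_r^p,\qquad\text{so}\qquad\varepsilon\|f\|_p\le B_r/4 .$$

We have $f_i=B_r$ if $z\ge v$, and $f_i=0$ otherwise. A successful answer is at least $B_r/2$ in the first case and at most $B_r/4$ in the second. Hence $S$ decides whether $z\ge v$ with error probability at most $1/4$.

Given the higher bits of $z$, its next bit is determined by one such comparison. There are $kR^2$ independent bits in total. By Fano's inequality and the chain rule, their conditional entropy given $S$ is at most $H(1/4)\,kR^2$, where $H$ is the binary entropy. Thus $S$ has at least $(1-H(1/4))\,kR^2=\Omega(\varepsilon^{-p}\log^2n)$ bits. □

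Mean squared error at most $\varepsilon^2\|f\|_p^2$ implies error at most $2\varepsilon\|f\|_p$ with probability at least $3/4$. Theorems 3 and 5 and Corollary 1 therefore match when $\log^3n\le\varepsilon^{-p}\le n^{1/9}$. Because Theorem 5 allows the term $f_i/4$, it also shows that the memory in Corollary 2 is optimal when $d$ exceeds a sufficiently large constant and $\log^3n\le bd\le n^{1/9}$.

### 4.7 Analysis for Zipfian Distribution

Suppose the $j$-th largest flow in the window has size $\Theta(F/j^z)$ for a fixed $z>1/2$, with packets in any order. Then $\|f_{-b}\|_2^2=O(F^2b^{1-2z})$, and Corollary 2 gives

$$\mathrm{Var}(\hat f_i)=O\Big(\frac{F^2}{b^{2z}d}+\frac{f_i^2}{d^2}\Big),$$

with a constant that depends on $z$ and on the constants in the flow sizes. If there are at least two flows, the collision term in (1) has order $F^2/(bd)$. Our collision term is smaller by a factor of order $b^{2z-1}$.

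## 5 Conclusion

The Witness sketch estimates flow sizes in sliding windows with no bias and no assumption on the arrival pattern, for streams fixed in advance. It reaches variance $\varepsilon^2\|f\|_p^2$ with memory that is optimal up to a constant factor when $\log^3n\le\varepsilon^{-p}\le n^{1/9}$, for time-based windows and, if $p=2$, for count-based windows. We do not know whether the additive $\log^5n$ term, which dominates for larger $\varepsilon$, can be removed. The results are theoretical. We have not optimized the constants or the update time, and we report no experiments.
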